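\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\wind}{wind}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\sB}{\mathsf{B}}
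\newcommand{\sC}{\mathsf{C}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ds}{\mathcal{D}_\sigma}
\newcommand{\Bt}{\widetilde{B}^{2-2/p}_{q,p}(\Omega)}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1}:}

\begin{document}

\title{Exact assignment of the unstable part of the Oseen operator by steady localized forces, in dimensions two and three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The number of controls needed to stabilize a Navier-Stokes equilibrium by linear feedback is determined by the Jordan form of the unstable part of its Oseen operator. We ask which Jordan forms occur, and how far they are restricted by the flow outside the control region. Let $\Omega$ be a bounded $C^3$ domain of dimension $d=2$ or $3$ with no-slip boundary conditions, $y_e$ an equilibrium for a force in $L^q(\Omega)$, $q>d$, and $\omega\subset\Omega$ any non-empty open set. Let $\gamma\ge0$ and let $J$ be any real square matrix with spectrum in the half-plane $\re\lambda\ge-\gamma$. We prove that, after a time-independent force supported in $\omega$ is added, there is an equilibrium equal to $y_e$ outside $\omega$ such that the part of its Oseen operator in this half-plane is exactly similar to $J$. Thus all multiplicities and all Jordan structures occur, in every such domain and at every viscosity. The empty matrix is allowed, and this case gives local exponential stabilization of the flow outside $\omega$, at any rate, without feedback. The change of the equilibrium can be taken small in $H^{-1}(\Omega)$. No bound on its amplitude is obtained.
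\end{abstract}

\section{Introduction}

\subsection{The Navier-Stokes equations with a localized force}

Throughout, $\Omega\subset\BR^d$, $d=2,3$, is a bounded connected open set of class $C^3$, and $\omega$ is a non-empty open subset of $\Omega$. We fix $\nu>0$, $q>d$ and a real force $f\in L^q(\Omega)$. The system under study is
\begin{equation}\label{NS}
\begin{aligned}
y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla\pi&=f(x)+u(t,x),\qquad \dv y=0 &&\text{in }(0,\infty)\times\Omega,\\
y|_{\partial\Omega}&=0,\qquad y(0)=y_0,
\end{aligned}
\end{equation}
where the control $u$ is supported in $\omega$.

\medskip\noindent\textbf{Notation:} $\Ds(\omega)$ is the space of real solenoidal fields in $C_c^\infty(\omega)$, and $P$ is the Helmholtz projection. Spaces are complexified whenever spectra are discussed. We write $(\nabla w)_{ij}=\partial_jw_i$ and take the divergence of a matrix along its rows. The symbol $\norm{\cdot}$, applied to a function, is the $L^2$-norm. The pairing $\langle F,\varphi\rangle=\int F\cdot\varphi$ is bilinear. Eigenvalues are counted with algebraic multiplicity.

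\subsection{Equilibria and the unstable part of the Oseen operator}

Let $(y_e,\pi_e)\in W^{2,q}(\Omega)\times W^{1,q}(\Omega)$ be any real steady solution of \eqref{NS} with $u=0$. Since $q>d$, we have $y_e\in C^1(\overline\Omega)$. For a real solenoidal $y\in C^1(\overline\Omega)$, the Oseen operator on $L^q_\sigma(\Omega)$ is
\begin{equation}
\cA_yw=P\big[\nu\Delta w-(y\cdot\nabla)w-(w\cdot\nabla)y\big],\qquad w\in W^{2,q}(\Omega)\cap W_0^{1,q}(\Omega)\cap L^q_\sigma(\Omega).
\end{equation}
It has compact resolvent and generates an analytic semigroup. For $\gamma\ge0$, let $\cA_y^\gamma$ be its restriction to the sum of the generalized eigenspaces with $\re\lambda\ge-\gamma$. This is a finite dimensional operator. It is similar to a real matrix, since $\cA_y$ commutes with complex conjugation.

The \emph{unstable part} $\cA^0_{y_e}$ is the operator called $\cA^u_N$ by Lasiecka, Priyasad and Triggiani \cite{LPT}. Let $\ell_i$ and $N_i$ be the geometric and algebraic multiplicities of its distinct eigenvalues. The stabilizing feedback of \cite{LPT} uses
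\begin{equation}
K=\max_i\ell_i
\end{equation}
controls, where the earlier one of Barbu and Triggiani \cite{BT} used $\max_iN_i$. The two numbers agree under the Finite-Dimensional Spectral Assumption (FDSA) that $\cA^0_{y_e}$ is diagonalizable. Section 4 of \cite{LPT} is devoted to the case of a general Jordan form.

\subsection{The question addressed in the present paper}

The theory just described takes the unstable part as given. It does not say whether long Jordan chains actually occur, nor how large $K$ can be in a domain without symmetry. Moreover, a control acting in $\omega$ can change the equilibrium itself. If $v\in\Ds(\omega)$, then $(y_e+v,\pi_e)$ is a steady solution of \eqref{NS} for the time-independent control
\begin{equation}\label{uv}
u_v=-\nu\Delta v+(y_e\cdot\nabla)v+(v\cdot\nabla)y_e+(v\cdot\nabla)v,
\end{equation}
which has compact support in $\omega$. Outside $\omega$, the velocity, the pressure and the force are unchanged. We therefore ask:
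\begin{quote}
\emph{Which matrices are the unstable part of the Oseen operator of an equilibrium that coincides with $y_e$ outside $\omega$?}
\end{quote}
We show that every real matrix with spectrum in the closed right half-plane is, and that the same holds for every half-plane $\re\lambda\ge-\gamma$.

\subsection{Past literature and comparison}

\noindent\textbf{Multiplicities in feedback stabilization.} Badra and Takahashi \cite{BaTa} showed, under the Fattorini criterion, that the largest geometric multiplicity is the least possible number of actuators. Huang, Huang, Liu and Zhuo \cite{HHLZ} recently proved that this number, when at least two, is also optimal for semiglobal stabilization of the rest state in dimension three. Jordan chains are an obstacle in the backstepping design of Krstic \cite{Kr} for channel flow. Quantitative rapid feedback stabilization near planar equilibria is obtained in \cite{XXZ}. In these works the Oseen operator is fixed, and the control depends on the state.

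\medskip\noindent\textbf{Modification of the base flow.} A small, well placed cylinder can suppress vortex shedding \cite{SS}. This observation led to the study of the first-order sensitivity of an Oseen eigenvalue to a steady force or to a change of the base flow \cite{MSJ,MRS}. Such formulas describe small displacements of an existing eigenvalue. Our result removes any number of eigenvalues, however unstable, and puts a prescribed matrix in their place.

\medskip\noindent\textbf{Prescribing a finite part of a spectrum.} The closest theorem in spirit is that of Colin de Verdi\`ere \cite{CdV}, who prescribed finitely many eigenvalues of a Laplacian, with multiplicities, by choosing the metric on a manifold of dimension at least three. We borrow from it the idea of realizing a whole family of matrices approximately and then one member exactly, by a topological argument. Special spectra also underlie the realization of finite dimensional dynamics in parabolic equations \cite{Po} and in the Boussinesq system \cite{Va}. In those constructions the coefficients are chosen on the whole domain. Here the only free coefficient is a solenoidal field, and it is free only in $\omega$. We know of no earlier theorem that prescribes the Jordan form of the unstable part of an Oseen operator, even for $\omega=\Omega$.

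\medskip\noindent\textbf{Origin of the tools.} The mean stress in Section \ref{S4} is an instance of the anisotropic kinetic alpha effect of Frisch, She and Sulem \cite{FSS}. We justify it with the smoothing and flux correctors of periodic homogenization \cite{Sh}. Camar-Eddine and Seppecher \cite{CS} built general media out of elementary devices by repeated limits, in elasticity. The use of a constant gain at one point to make a mode accessible from another comes from decentralized control \cite{CM}. The design of compensators by a B\'ezout identity is classical \cite{Vi}.

\subsection{Auxiliary results: perturbation of resolvents and unique continuation}\label{S1.5}

Dividing $\cA_y$ and $y$ by $\nu$, we take $\nu=1$ in all spectral arguments. By regularity for the Stokes system, the generalized eigenfunctions of $\cA_y$ in $L^q_\sigma(\Omega)$ and in $H=L^2_\sigma(\Omega)$ are the same. We therefore work in $H$, and set $V=H\cap H^1_0(\Omega)$. Vector fields act on $V$ through $\langle\cdot,\cdot\rangle$.

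For a bounded measurable field $T(x)$ of linear maps $\BC^d\to\BC^{d\times d}$, define $\cA[T]:V\to V'$ by
\begin{equation}
\langle\cA[T]w,\varphi\rangle=-\int_\Omega(\nabla w+Tw):\nabla\varphi.
\end{equation}
Then $\cA_y=\cA[T_y]$, where $T_yw=-(y\otimes w+w\otimes y)$. The part of $\cA[T]$ in $H$ has compact resolvent, and $s$ is in its resolvent set exactly when $s-\cA[T]:V\to V'$ is bijective. For $R_0>\gamma>0$ put
\begin{equation}\label{regions}
\Pi=\{\re s\ge-\gamma\},\qquad\cO=\{\re s>-\gamma,\ |s|<R_0\},\qquad D=\Pi\setminus\cO.
\end{equation}
The set $D$ is closed, contains $\partial\cO$, and does not contain $0$. Let $\norm{w}_s^2=\norm{\nabla w}^2+(1+|s|)\norm{w}^2$.

\begin{lemma}\label{Lpert}
Let $T$ range over a compact subset of $L^\infty$, and suppose that no $\cA[T]$ has spectrum in $D$. Then $(s-\cA[T])^{-1}$ is bounded from the dual of $(V,\norm{\cdot}_s)$ to $(V,\norm{\cdot}_s)$, uniformly in $T$ and $s\in D$. If $E(s):V\to V'$ satisfies $|\langle E(s)w,\varphi\rangle|\le\delta\norm{w}_s\norm{\varphi}_s$ with $\delta$ small, then $s-\cA[T]+E(s)$ is invertible on $D$, and its inverse is within $C\delta$ of $(s-\cA[T])^{-1}$ in $\mathcal L(H)$.
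\end{lemma}

\begin{proof}
For $s\in\Pi$ with $|s|$ large, $\big|s\norm w^2+\norm{\nabla w}^2\big|\ge c\norm w_s^2$, while $|\int Tw:\nabla\bar w|\le C|s|^{-1/2}\norm w_s^2$. So the Lax-Milgram theorem applies. The remaining pairs $(T,s)$ form a compact set. The last claim follows from a Neumann series.
\end{proof}

Two projections at distance less than one have the same rank. Hence operators whose resolvents are close enough on $\partial\cO$ have equally many eigenvalues in $\cO$. Since $V\subset L^4(\Omega)$, this applies to changes of $y$ that are small in $L^4(\Omega)$.

We shall also use the following known unique continuation theorem \cite[Theorem 1.4]{Fa}; see also \cite{FL,Tr}. It requires no boundary condition.

\begin{thm}\label{UCP}
Let $y\in C^1(\overline\Omega)$ be real and solenoidal, and let $\lambda\in\BC$. Let $(\phi,\pi)\in H^2(\Omega)\times H^1(\Omega)$, with $\dv\phi=0$, solve one of the equations
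\begin{align}
\lambda\phi-\Delta\phi+(y\cdot\nabla)\phi+(\phi\cdot\nabla)y+\nabla\pi&=0,\\
\lambda\phi-\Delta\phi-(\nabla\phi+\nabla\phi^{\top})y+\nabla\pi&=0.\label{adj}
\end{align}
If $\phi$ vanishes on a non-empty open subset of $\Omega$, then $\phi\equiv0$.
\end{thm}

Equation \eqref{adj} is the eigenvalue equation of the transposed operator $\cA_y^\top$. It takes the usual adjoint form when $y\cdot\phi$ is absorbed into the pressure.

\section{Main results}

\subsection{Orientation}

The proof builds a finite dimensional dynamic controller out of the steady flow itself, inside a small ball of $\omega$.

\step1 A rapidly oscillating steady flow acts on a perturbation $w$ like the force $\kappa\dv(\chi\,(e\cdot w)\,b\otimes b)$. Here $e\perp b$ are unit vectors, $\chi$ is a density, and the gain $\kappa$ is any real number (Section \ref{S4}).

\step2 In free space, the velocity produced by the force $\dv(\delta_0\,b\otimes b)$ has no $e$-component on the hyperplane $e^\perp$. We concentrate $\chi$ at a point along this hyperplane. The result is a point sensor and actuator that does not read its own singular field, whatever the gain (Section \ref{S5}).

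\step3 Two such elements, close together and tuned to resonance, behave like one element with gain $c/s$, that is, like an integrator (Section \ref{S6}). Further elements couple $n$ integrators through an arbitrary matrix (Section \ref{S7}).

\step4 Finitely many of these controllers remove all the spectrum from the half-plane. A last one inserts a matrix close to $J$, and Brouwer's theorem makes it equal to $J$ (Section \ref{S8}).

\subsection{Exact assignment of the part of the Oseen operator in a half-plane by a steady force localized on $\omega$}

\begin{thm}\label{Tmain}
Let $\Omega,\omega,\nu,q,y_e$ be as in Section 1, with $d=2$ or $3$. Let $\gamma\ge0$, $\eta>0$ and $n\ge0$. Let $J$ be a real $n\times n$ matrix all of whose eigenvalues satisfy $\re\lambda\ge-\gamma$. Then there is $v\in\Ds(\omega)$ with $\norm v_{H^{-1}(\Omega)}<\eta$ such that
\begin{equation}
\cA^\gamma_{y_e+v}\ \text{ is similar to }\ J.
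\end{equation}
For $n=0$, this means that the whole spectrum of $\cA_{y_e+v}$ lies in $\re\lambda<-\gamma$.
\end{thm}

\noindent The proof is completed in Section \ref{S8}.

\subsection{Consequences for the number of feedback controls and for the FDSA}

\begin{cor}
In the setting of Theorem \ref{Tmain}, let $\lambda_1,\dots,\lambda_m\ge0$ be distinct and let $1\le\ell_i\le N_i$ be integers. There is $v\in\Ds(\omega)$ such that the unstable eigenvalues of $\cA_{y_e+v}$ are exactly the $\lambda_i$, with geometric multiplicities $\ell_i$ and algebraic multiplicities $N_i$. In particular:
\begin{itemize}
\item[(i)] the FDSA can fail with $K=1$ and $\max_iN_i$ arbitrarily large;
\item[(ii)] for each $K$, there is an equilibrium equal to $y_e$ outside $\omega$ whose linearization cannot be stabilized by fewer than $K$ actuators, wherever they are placed in $\Omega$.
\end{itemize}
\end{cor}

\begin{proof}
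Apply Theorem \ref{Tmain} with $\gamma=0$ to a Jordan matrix. For (ii), take for $J$ the identity of size $K$. Given fewer than $K$ actuator profiles, some eigenfunction $\psi$ of $\cA^\top_{y_e+v}$ for the eigenvalue $1$ annihilates all of them. Then $\langle w(t),\psi\rangle=e^t\langle w(0),\psi\rangle$ for every controlled solution $w$ of the linearized equation.
\end{proof}

\subsection{Local exponential stabilization outside $\omega$ of the nonlinear problem, without feedback}

We use the spaces of \cite{LPT}. Let $A_q$ be the Stokes operator on $L^q_\sigma(\Omega)$, let $1<p<2q/(2q-1)$, and set
\[
\Bt=\big(L^q_\sigma(\Omega),\mathcal D(A_q)\big)_{1-1/p,p},\qquad X=L^p(0,\infty;\mathcal D(A_q))\cap W^{1,p}(0,\infty;L^q_\sigma(\Omega)).
\]

\begin{thm}\label{Tnl}
Let $\gamma,t_0>0$, and let $v$ be given by Theorem \ref{Tmain} with $n=0$. Let $\theta$ be a smooth real function with $\theta(0)=0$ and $\theta(t)=1$ for $t\ge t_0$. In the notation \eqref{uv}, define
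\begin{equation}\label{ol}
u(t)=\theta'(t)v+u_{\theta(t)v}.
\end{equation}
There are $\rho,C>0$ such that, if $\norm{y_0-y_e}_{\Bt}<\rho$, then \eqref{NS} has a unique solution with $y-y_e-\theta v\in X$, and
\begin{equation}\label{decay}
\norm{y(t)-y_e-\theta(t)v}_{\Bt}\le Ce^{-\gamma t}\norm{y_0-y_e}_{\Bt},\qquad t\ge0.
\end{equation}
In particular, $y(t)\to y_e$ in $L^q(\Omega\setminus\omega)$ at the rate $e^{-\gamma t}$.
\end{thm}

\noindent The control \eqref{ol} is supported in $\omega$, is steady after time $t_0$, and does not depend on $y_0$. The proof is in Section \ref{S9}.

\begin{rmk}
Unlike the feedback theorem of \cite{LPT}, Theorem \ref{Tnl} gives up the flow $y_e$ inside $\omega$. We also have no upper bound for $v$ in a Lebesgue norm and no lower bound for $\rho$. In general $v$ cannot be small in $L^4(\Omega)$, by Lemma \ref{Lpert}.
\end{rmk}

\section{Networks of point elements in a ball where the base flow vanishes}\label{S3}

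\noindent\textbf{Preliminaries:} In Sections \ref{S3}--\ref{S7} we fix a real solenoidal $y\in C^1(\overline\Omega)$ that vanishes on a ball $B_1\Subset\omega$, and a concentric open ball $B\Subset B_1$. With the notation \eqref{regions}, we assume that $\cA_y$ has no spectrum in $D$. We let $N$ be the number of its eigenvalues in $\cO$, and put $R(s)=(s-\cA_y)^{-1}$.

Let $E_t$ be the heat kernel of $\BR^d$, and let $\cK(t,\cdot)=E_tI-\nabla^2\Delta^{-1}E_t$ be the kernel of the Stokes evolution on $\BR^d$. Define
\begin{equation}
G(s)F=\int_0^1e^{-st}\,\cK(t,\cdot)*F\,dt.
\end{equation}
The truncation at $t=1$ makes $G$ an entire function of $s$.

\begin{lemma}\label{Lpar}
On $B\times B$, the operator $R(s)-G(s)$ has a smooth kernel $\cH(s;x,x')$. For every $m$, this kernel is meromorphic in $s$ with values in $C^m_b(B\times B)$, its poles are eigenvalues of $\cA_y$, and
\[
\norm{\cH(s)}_{C^m_b(B\times B)}\le C_m(1+|s|)^{-1},\qquad s\in D.
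\]
\end{lemma}

\noindent The proof is in Appendix \ref{App}.

An \emph{element} is a triple $\alpha=(x,e,b)$, consisting of a position $x\in B$ and two orthonormal real vectors. It reads the number $e\cdot w(x)$ and exerts the force $\dv(\delta_x\,b\otimes b)$. The reading of $\alpha$ caused by the force of $\alpha'=(x',e',b')$ is $g+h$, where
\begin{align}
g(\alpha,\alpha';s)&=\int_0^1e^{-st}\,e\cdot\big[(b'\cdot\nabla)\cK(t,x-x')\big]b'\,dt\qquad(x\ne x'),\\
h(\alpha,\alpha';s)&=-e\cdot\big[(b'\cdot\nabla_{x'})\cH(s;x,x')\big]b'.
\end{align}
Both functions take conjugate values at conjugate points $s$.

\begin{lemma}\label{Lg}
\begin{itemize}
\item[(i)] The function $g$ is smooth for $x\ne x'$. Together with its derivatives in $x,x'$, it is $O((1+|s|)^{-1})$ on $\Pi$, locally uniformly in $x\ne x'$.
\item[(ii)] If $(e,b)=(e',b')$ and $e\cdot(x-x')=0$, then $g=0$.
\item[(iii)] Let $x-x'=\rho z$ with $z\ne0$ fixed. Then $\rho^{d-1}g$ is bounded on $\Pi$, uniformly in $\rho$. As $\rho\to0$ it converges, locally uniformly in $s\in\Pi$, to
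\begin{equation}\label{ginf}
g_\infty=\frac{(e\cdot z)\,\big(|z|^2-d\,(b'\cdot z)^2\big)}{2|S^{d-1}|\,|z|^{d+2}}.
\end{equation}
\item[(iv)] If $(e,b)=(e',b')$ and $x-x'=\pm re$ with $r>0$, then $g=\pm g_r(s)$, where
\begin{equation}\label{gr}
g_r(s)=r^{-d-1}\int_0^1e^{-st}\Phi(t/r^2)\,dt,\qquad\Phi(t)=\frac1{2(4\pi)^{d/2}}\int_0^{t^{-1/2}}e^{-u^2/4}u^{d+1}du.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
The kernel $\cK(t,z)$ is smooth on $\{t\ge0\}$ away from $(0,0)$, so (i) follows by one integration by parts in $t$. For (iii), substitute $t=\rho^2t'$ and use $|\nabla\cK(t,z)|\le C(t+|z|^2)^{-(d+1)/2}$ with dominated convergence. The integral $\int_0^\infty\nabla\cK\,dt$ is the gradient of the fundamental solution of the steady Stokes system, and this gives \eqref{ginf}.

For (ii) and (iv), take $e=e_1$ and $b=e_2$. The integrand of $g$ is then $e^{-st}\partial_2\cK_{12}$, which is odd in $z_1$. This proves (ii). From $\nabla\Delta^{-1}E_t(z)=z\int_0^1E_t(\tau z)\tau^{d-1}d\tau$ we get
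\[
\partial_2\cK_{12}(t,re_1)=\frac r{2t}\int_0^1E_t(\tau re_1)\,\tau^{d+1}d\tau=r^{-d-1}\Phi(t/r^2).\qedhere
\]
\end{proof}

The final fixed point argument needs a parameter. Let $\fM$ be a closed ball, possibly a single point, in a space of real square matrices. We write $\wind$ for the winding number about $0$ of a function on the positively oriented contour $\partial\cO$.

\begin{definition}
A \emph{network} consists of elements $\alpha_1,\dots,\alpha_\ell$ with distinct positions, and gains $k=\diag(k_1,\dots,k_\ell)$. Each $k_j$ is either a real number $\kappa_j(M)$, continuous in $M\in\fM$, or an \emph{integrator} $c_j/s$ with $c_j\in\BR$ fixed. The coupling matrix $\cG(s)$ has entries
\[
\cG_{ij}=(g+h)(\alpha_i,\alpha_j;s)\quad(i\ne j),\qquad\cG_{jj}=h(\alpha_j,\alpha_j;s).
\]
The network is \emph{regular} if $I-k\cG$ is invertible on $\fM\times D$. Its \emph{index} and its \emph{response} are then
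\begin{equation}
N+\#\{\text{integrators}\}+\wind\det(I-k\cG)\qquad\text{and}\qquad(I-k\cG)^{-1}k.
\end{equation}
\end{definition}

The index does not depend on $M$. The inverse $(I-k\cG)^{-1}$ is bounded on $\fM\times D$, because $\cG\to0$ at infinity.

\begin{definition}\label{Dreal}
Let $m$ be an integer, and let $\cT_M(s)$ be a continuous $\ell\times\ell$ matrix function on $\fM\times\partial\cO$. The pair $(m,\cT)$ is \emph{realizable} if for every $\eta>0$ there are $v_M\in\Ds(B)$ and real bounded operators $\sB_M:\BC^\ell\to H$, $\sC_M:H\to\BC^\ell$, continuous in $M$ (with $v_M$ measured in $L^\infty$), such that for all $M\in\fM$:
\begin{itemize}
\item[(a)] $\norm{v_M}_{H^{-1}(\Omega)}<\eta$;
\item[(b)] $\cA_{y+v_M}$ has no spectrum in $D$ and exactly $m$ eigenvalues in $\cO$;
\item[(c)] $\big|\oint_{\partial\cO}s^j\big[\sC_M(s-\cA_{y+v_M})^{-1}\sB_M-\cT_M(s)\big]ds\big|<\eta$ for $j=0,1$.
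\end{itemize}
\end{definition}

For fixed $m$, realizability is preserved under uniform limits of $\cT$. It is also preserved when $\cT$ is multiplied on the two sides by constant real matrices, and in particular when $\cT$ is replaced by a diagonal block.

\begin{thm}\label{Tnet}
The index and the response of a regular network form a realizable pair.
\end{thm}

\noindent The proof occupies Sections \ref{S4}--\ref{S6}.

\section{Rapidly oscillating steady flows act as local feedbacks}\label{S4}

\subsection{The periodic cell}

Put $\nabla^\perp=(-\partial_2,\partial_1)$ and $k^\perp=(-k_2,k_1)$, with a third component $0$ if $d=3$. Let
\[
\bp=(1,0),\qquad\bq=(-1,1),\qquad\br=(-1,-1).
\]
For $\kappa\in\BR$, define the real trigonometric polynomial $\Psi$ and the flow $U$ by
\begin{equation}
\Psi(z)=\sum_{k\in\{\pm\bp,\pm\bq,\pm\br\}}\hat\Psi_k\,e^{ik\cdot z},\quad\hat\Psi_\bp=\hat\Psi_\bq=1,\quad\hat\Psi_\br=-\frac{i\kappa}4,\quad\hat\Psi_{-k}=\overline{\hat\Psi_k},\qquad U=\nabla^\perp\Psi.
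\end{equation}
Given a constant vector $\xi$, set $W_0\xi=\xi$. For $j\ge1$, let $W_j\xi$ and $\pi_j\xi$ be the periodic solutions of mean zero of
\begin{equation}\label{cell}
\Delta W_j\xi-\nabla\pi_j\xi=\dv\big(U\otimes W_{j-1}\xi+W_{j-1}\xi\otimes U\big),\qquad\dv W_j\xi=0.
\end{equation}
They are trigonometric polynomials in $(z_1,z_2)$, linear in $\xi$ and polynomial in $\kappa$. Let $S_j\xi$ be the mean value of $U\otimes W_{j-1}\xi+W_{j-1}\xi\otimes U$.

\begin{lemma}\label{Lcell}
For $j\ge1$ we have $W_j\xi=\nabla^\perp(\Psi_j\cdot\xi)$ with trigonometric polynomials $\Psi_j$. Moreover,
\begin{equation}
S_1=S_2=S_3=0,\qquad S_4\xi=-\kappa\,\xi_1\,e_2\otimes e_2.
\end{equation}
\end{lemma}

\begin{proof}
For $j=1$ the right side of \eqref{cell} is the planar field $(\xi\cdot\nabla)U$. Hence all $W_j\xi$, $j\ge1$, are planar, and we may write $W_j\xi=\sum_kw_j(k)\,ik^\perp e^{ik\cdot z}$. Projecting \eqref{cell} on $k^\perp$ gives
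\[
w_1(k)=-i\,\frac{\xi\cdot k}{|k|^2}\,\hat\Psi_k,\qquad w_{j+1}(k')=\sum_{k+l=k'}\Theta(k,l)\,\hat\Psi_k\,w_j(l),\qquad\Theta(k,l)=\frac{(k^\perp\cdot l)(|l|^2-|k|^2)}{|k+l|^4},
\]
where $\Theta(k,-k)=0$. The coefficient $\Theta$ is symmetric and is unchanged when both arguments change sign. It vanishes when $|k|=|l|$. Also $S_1=0$, and $S_{j+1}\xi=2\sum_k\hat\Psi_k\,w_j(-k)\,k^\perp\otimes k^\perp$ for $j\ge1$.

The summand of $S_2$ is odd in $k$, so $S_2=0$. All six wave vectors have first component $\pm1$. No three of them add up to zero, so $S_3=0$. Finally,
\begin{equation}\label{S4sum}
S_4\xi=-2i\sum_{k^1+\dots+k^4=0}\hat\Psi_{k^1}\hat\Psi_{k^2}\hat\Psi_{k^3}\hat\Psi_{k^4}\,\frac{\xi\cdot k^1}{|k^1|^2}\,\Theta(k^1,k^2)\,\Theta(k^1+k^2,k^3)\,(k^4)^\perp\otimes(k^4)^\perp.
\end{equation}
A quadruple with sum zero is a permutation of some $(k,-k,l,-l)$ or of $\pm(\bp,\bp,\bq,\br)$. The terms of the first kind cancel in pairs when all four signs are reversed. For the second kind,
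\begin{gather*}
\Theta(\bp,\bp)=\Theta(\bq,\br)=\Theta(\bp+\bq,\bp)=\Theta(\bp+\br,\bp)=0,\\
\Theta(\bp,\bq)=\Theta(\bp+\bq,\br)=1,\qquad\Theta(\bp,\br)=\Theta(\bp+\br,\bq)=-1.
\end{gather*}
So a permutation of $(\bp,\bp,\bq,\br)$ contributes only if $k^4=\bp$ and $\{k^1,k^2\}$ is $\{\bp,\bq\}$ or $\{\bp,\br\}$. In these four terms the product of the two factors $\Theta$ is $1$, and the vectors $k^1/|k^1|^2$ add up to $2\bp+(\bq+\br)/2=\bp$. Adding the four opposite quadruples, we find $S_4\xi=4\im(\hat\Psi_\bp^2\hat\Psi_\bq\hat\Psi_\br)\,\xi_1\,e_2\otimes e_2$.
\end{proof}

\subsection{Convergence of the resolvents, uniformly on $D$}

\begin{prop}\label{Phom}
Let $a_1,\dots,a_\ell\in C_c^\infty(B)$ be real with disjoint supports. Let $(e^j,b^j)$ be orthonormal pairs, and let $\kappa_j$ be continuous real functions on $\fM$. Put
\[
T_Mw=\sum_j\kappa_j(M)\,a_j^4\,(e^j\cdot w)\,b^j\otimes b^j,
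\]
and assume that no $\cA[T_y+T_M]$ has spectrum in $D$. Then there are $v_{M,\eps}\in\Ds(B)$, continuous in $M$, such that for small $\eps$ no $\cA_{y+v_{M,\eps}}$ has spectrum in $D$, and on $\fM\times D$
\[
\norm{v_{M,\eps}}_{H^{-1}(\Omega)}+\big\lVert(s-\cA_{y+v_{M,\eps}})^{-1}-(s-\cA[T_y+T_M])^{-1}\big\rVert_{\mathcal L(H)}\le C\eps^{1/4}.
\]
\end{prop}

\begin{proof}
Since the supports are disjoint, the flows and correctors for different $j$ can be added. We thus treat one term, with $e=e_1$ and $b=e_2$. All constants are uniform in $M$.

\step1 \emph{The flow and the corrector.} Let $\delta=\eps^{1/4}$. For $w\in H$, let $w_\eps$ be the mollification at scale $\eps$ of its extension by zero. Periodic functions are evaluated at $z=x/\eps$. Define
\[
v=\nabla^\perp(\delta a\Psi)=\frac\delta\eps\,aU+\delta\Psi\nabla^\perp a,\qquad\mathcal Zw=\nabla^\perp\Big(\eps\sum_{j=1}^4(\delta a)^j\,\Psi_j\cdot w_\eps\Big).
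\]
Then $v\in\Ds(B)$ is affine in $\kappa$, and $\norm v_{H^{-1}}\le C\delta$. The field $\mathcal Zw$ is smooth, solenoidal and supported in $B$. Since $\eps\norm{\nabla w_\eps}\le C\norm w$, we have $\norm{\mathcal Zw}\le C\delta\norm w$. For small $\eps$, therefore, $I+\mathcal Z$ is invertible on $H$. It maps $V$ onto $V$, because the range of $\mathcal Z$ lies in $V$.

\step2 \emph{The stress.} Let $w\in V$ and $\tilde w=w+\mathcal Zw$. In this step $O(\cdot)$ refers to $L^2$-norms divided by $\norm w_{H^1}$. We have $w-w_\eps=O(\eps)$ and $\eps\nabla^2w_\eps=O(1)$. It follows that
\[
\tilde w=\sum_{j=0}^4(\delta a)^jW_jw_\eps+O(\eps),\qquad\nabla\mathcal Zw=\frac1\eps\sum_{j=1}^4(\delta a)^j(\nabla_zW_j)w_\eps+O(\delta).
\]
Set
\[
\Sigma_j\xi=\nabla_zW_j\xi-(\pi_j\xi)I-\big(U\otimes W_{j-1}\xi+W_{j-1}\xi\otimes U\big)+S_j\xi.
\]
We use Lemma \ref{Lcell} together with $\delta^4/\eps=1$. The products of $U$ with $W_4$ carry the factor $\delta^5/\eps=\delta$. We obtain
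\begin{equation}\label{stress}
\nabla\mathcal Zw-(v\otimes\tilde w+\tilde w\otimes v)=T_Mw+\frac1\eps\sum_{j=1}^4(\delta a)^j\big[\Sigma_jw_\eps+(\pi_jw_\eps)I\big]+O(\delta).
\end{equation}

\step3 \emph{The oscillating terms.} Test \eqref{stress} with $\nabla\varphi$, $\varphi\in V$. The multiples of $I$ disappear. By \eqref{cell}, each matrix $\Sigma=\Sigma_j\xi$ has mean zero and divergence zero in $z$. Hence $\Sigma_{im}=\sum_l\partial_l\Xi_{iml}$, where $\Xi_{iml}=\Delta^{-1}(\partial_l\Sigma_{im}-\partial_m\Sigma_{il})$ is bounded and skew in $(m,l)$. For a scalar $F\in C_c^\infty(B)$, integration by parts and skewness give
\[
\int F\,\Sigma(x/\eps):\nabla\varphi=-\eps\sum_{i,m,l}\int\Xi_{iml}(x/\eps)\,\partial_lF\,\partial_m\varphi_i.
\]
Take for $F$ the components of $a^jw_\eps$. Then the sum in \eqref{stress} contributes at most $C\delta\norm w_{H^1}\norm{\nabla\varphi}$.

Moreover $T_y\mathcal Zw=0$, and $|s\langle\mathcal Zw,\varphi\rangle|\le C\delta|s|\,\norm w\norm\varphi$. Altogether,
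\[
(s-\cA_{y+v})(I+\mathcal Z)=s-\cA[T_y+T_M]+E(s),\qquad|\langle E(s)w,\varphi\rangle|\le C\delta\norm w_s\norm\varphi_s.
\]
Lemma \ref{Lpert} and Step 1 finish the proof.
\end{proof}

\section{Proof of Theorem \ref{Tnet} for constant gains: concentration without self-interaction}\label{S5}

The diagonal of $\cG$ contains no contribution of $G(s)$. The next lemma justifies this omission.

\begin{lemma}\label{Lthin}
Let $(x_0,e,b)$ be an element and let $\eta>0$. There is a probability density $\chi=a^4$, with $a\in C_c^\infty(B)$ real and supported within distance $\eta$ of $x_0$, such that for all $s\in\Pi$ the operator
\begin{equation}\label{self}
F\longmapsto e\cdot G(s)\dv(\chi F\,b\otimes b)
\end{equation}
has norm at most $\eta$ on $L^2(\chi\,dx)$.
\end{lemma}

\begin{proof}
Take $x_0=0$, $e=e_1$, $b=e_2$, and write $x=(x_1,\tilde x)$.

\step1 \emph{The kernel in the variable $x_1$.} The norm in question is at most that of $\chi^{1/2}\mathcal M\chi^{1/2}$ on $L^2(\BR^d)$, where $\mathcal M$ is the Fourier multiplier with symbol
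\[
\frac{-i\xi_1\xi_2^2}{|\xi|^2}\int_0^1e^{-st}e^{-t|\xi|^2}dt.
\]
Fix $\tilde\xi\ne0$ and let $k=|\tilde\xi|$. In the variable $x_1$, the operator $\mathcal M$ is the convolution with
\[
\xi_2^2\int_0^1e^{-st}e^{-tk^2}\,o_t\,dt,\qquad o_t=e^{t\partial_1^2}o_0,\qquad o_0(x_1)=\tfrac12\operatorname{sgn}(x_1)\,e^{-k|x_1|}.
\]
For every $t$, the function $o_t$ is odd and non-negative on $x_1>0$. Also $|e^{-st}|\le e^\gamma$. The modulus of the kernel is therefore at most
\begin{equation}\label{kerb}
e^\gamma k^2\Big|\int_0^\infty e^{-tk^2}o_t(x_1)\,dt\Big|=\frac{e^\gamma}4\,k|x_1|\,e^{-k|x_1|}.
\end{equation}
Here we used that the last integral is the inverse Fourier transform of $-i\xi_1(\xi_1^2+k^2)^{-2}$.

\step2 \emph{A density spread over many scales.} Take $\chi=\varrho(x_1)\tilde\varrho(\tilde x)$, where $\tilde\varrho$ is a fixed probability density with small support, and $\varrho=n^{-1}\sum_{j=1}^n\varrho_j$. Each $\varrho_j$ is a probability density supported in $[r_j,2r_j]$, with $r_j=4^{-j}r_0$ and $r_0$ small. We choose $\tilde\varrho$ and the $\varrho_j$ to be fourth powers of smooth functions. So is $\chi$, since the $\varrho_j$ have disjoint supports.

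We bound the two factors $\tilde\varrho^{1/2}$ in $L^\infty$, use Plancherel's theorem in $\tilde x$, and take the Hilbert-Schmidt norm in $x_1$. By \eqref{kerb}, the square of the norm of \eqref{self} is at most
\[
C\norm{\tilde\varrho}_\infty^2\,\sup_{k>0}\ \frac1{n^2}\sum_{i,j=1}^n\iint k^2|t-t'|^2e^{-2k|t-t'|}\varrho_i(t)\varrho_j(t')\,dt\,dt'.
\]
The terms with $i=j$ add up to at most $n$. If $i>j$, then $r_j/2\le|t-t'|\le2r_j$, so the term is at most $4(kr_j)^2e^{-kr_j}$. The sum of these bounds over $j$ is bounded independently of $k$ and $n$. The whole expression is thus $O(1/n)$, and we take $n$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tnet} when there are no integrators]
Let $\alpha_j=(x^j,e^j,b^j)$ and $k=\kappa=\diag(\kappa_j(M))$. Choose densities $\chi_j$ by Lemma \ref{Lthin}, with $\eta$ so small that their supports are disjoint. On $\mathcal X=\bigoplus_jL^2(\chi_j\,dx)$ define
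\[
\sB:\mathcal X\to V',\quad\sB F=\sum_j\dv(\chi_jF_j\,b^j\otimes b^j),\qquad\sC:H\to\mathcal X,\quad(\sC w)_j=e^j\cdot w.
\]
Then $\cA_y+\sB\kappa\sC$ is the operator $\cA[T_y+T_M]$ of Proposition \ref{Phom}. Let $\iota:\BC^\ell\to\mathcal X$ be the isometric embedding as constant functions, and let $Y(s)=\sC R(s)\sB$.

\step1 For $i\ne j$, the block $Y_{ij}$ is the integral operator with kernel $g+h$, taken with respect to $\chi_j\,dx'$. The block $Y_{jj}$ is the sum of \eqref{self} and the integral operator with kernel $h$. By Lemmas \ref{Lpar} and \ref{Lg}(i), these kernels are within $C\eta$ of the entries of $\cG$, uniformly on $D$. Hence
\begin{equation}\label{Yconv}
\sup_{s\in D}\ \norm{Y(s)-\iota\,\cG(s)\,\iota^*}_{\mathcal L(\mathcal X)}\le C\eta.
\end{equation}

\step2 For $0\le\tau\le1$ put $\kappa^\tau=\kappa\big(\iota\iota^*+\tau(I-\iota\iota^*)\big)$. By \eqref{Yconv}, we have $I-\kappa^\tau Y=I-\iota\kappa\cG\iota^*+O(\eta)$. Since the network is regular, this operator has a uniformly bounded inverse on $\fM\times D$ for small $\eta$. So $\cA_y+\sB\kappa^\tau\sC$ has no spectrum in $D$, and its resolvent there is
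\begin{equation}\label{res}
R+R\,\sB\,(I-\kappa^\tau Y)^{-1}\kappa^\tau\,\sC\,R.
\end{equation}
This is continuous in $\tau$, so the number of eigenvalues in $\cO$ does not depend on $\tau$.

For $\tau=0$ the perturbation is bounded on $H$ and has finite rank. By the Weinstein-Aronszajn formula \cite[Theorem IV.6.2]{Ka}, the algebraic multiplicity of each point then changes by the order, at that point, of the meromorphic function $\det(I-\kappa\iota^*Y\iota)$. By the argument principle and \eqref{Yconv}, the number of eigenvalues in $\cO$ is $N+\wind\det(I-\kappa\cG)$, which is the index.

\step3 Take $\tau=1$, $\sB_M=P\sB\iota\kappa$ and $\sC_M=\kappa\iota^*\sC$. By \eqref{Yconv} and \eqref{res},
\[
\sC_M(s-\cA[T_y+T_M])^{-1}\sB_M=(I-\kappa\cG)^{-1}\kappa-\kappa+O(\eta).
\]
The constant $\kappa$ does not contribute to the integrals in Definition \ref{Dreal}(c). We now fix $\eta$, and apply Proposition \ref{Phom} with $\eps$ small.
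\end{proof}

\section{Proof of Theorem \ref{Tnet} in the general case: a resonant pair is an integrator}\label{S6}

The function $\Phi$ in \eqref{gr} is positive and decreasing, and $\Phi(t)\asymp(1+t)^{-1-d/2}$. Thus $g_r(0)\asymp r^{1-d}$ as $r\to0$. The quotient $\hat\mu_r(s)=g_r(s)/g_r(0)$ is the Laplace transform of a probability measure $\mu_r$ on $[0,1]$, with density comparable to $r^{-2}(1+t/r^2)^{-1-d/2}$. Let $\tau_r$ be the mean of $\mu_r$. Put $L(x)=\log(1/x)$ if $d=2$, and $L(x)=1$ if $d=3$. Then
\begin{equation}\label{tau}
\tau_r\asymp r^2L(r^2),\qquad\text{so that}\qquad\tau_r=O(r^{d-1})\quad\text{and}\quad r^d/\tau_r\to0.
\end{equation}

\begin{lemma}\label{Lint}
For small $r$, the function $1-\hat\mu_r^2$ has no zero in $D$, and
\begin{equation}\label{intlim}
\frac{2\tau_r}{1-\hat\mu_r(s)^2}\longrightarrow\frac1s\qquad\text{uniformly on }D,\text{ as }r\to0.
\end{equation}
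\end{lemma}

\begin{proof}
It suffices to consider sequences $r\to0$, $s\in D$. After passing to a subsequence, one of three cases occurs.

\emph{(a) $s$ is bounded.} The second moment of $\mu_r$ is $O(r^d)$, so $1-\hat\mu_r(s)=\tau_rs+O(r^d)$. We conclude by \eqref{tau}, since $s$ stays away from $0$.

\emph{(b) $|s|\to\infty$ and $x=r^2|s|\to0$.} Splitting the integral at $t=1/|s|$ gives
\[
1-\hat\mu_r(s)=s\int_0^{1/|s|}t\,d\mu_r+O\Big(|s|^2\int_0^{1/|s|}t^2d\mu_r+\mu_r\big([1/|s|,1]\big)\Big).
\]
The first term has modulus comparable to $xL(x)$. The remainder is $O(x^{d/2})=o(xL(x))$. Hence $\hat\mu_r(s)\to1$, and
\[
\frac{|1-\hat\mu_r(s)^2|}{\tau_r}\ge c\,|s|\,\frac{L(x)}{L(r^2)}\ge\frac{c\,|s|}{1+\log|s|}\longrightarrow\infty.
\]
Both sides of \eqref{intlim} tend to zero.

\emph{(c) $r^2s$ tends to a limit $s_*\ne0$, or to infinity.} In the first case $\re s_*\ge0$. By dominated convergence, $\hat\mu_r(s)$ tends to $\int_0^\infty e^{-s_*t}\Phi\,dt\big/\int_0^\infty\Phi\,dt$, which has modulus less than one. In the second case, an integration by parts and the monotonicity of $\Phi$ give $|\hat\mu_r(s)|\le C/(r^2|s|)\to0$. Again both sides of \eqref{intlim} tend to zero.
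\end{proof}

\begin{proof}[Proof of Theorem \ref{Tnet}]
We approximate the given network by networks with constant gains.

\step1 \emph{One pair.} Replace each integrator $(x,e,b)$, with gain $c/s$, by the two elements $(x\pm\frac r2e,e,b)$. Give them constant gains $\kappa_\pm$ such that
\[
\kappa_++\kappa_-=2c\,\tau_r,\qquad\kappa_+\kappa_-=-g_r(0)^{-2}.
\]
These gains are real, and they are $O(r^{d-1})$ by \eqref{tau}. Let $\kappa$ and $\cG_r$ be the gain and coupling matrices of the new network. Write $\cG_r=\cG_r'+\cG_r''$, where $\cG_r'$ contains only the terms $g$ between the two members of a pair. By Lemma \ref{Lg}(iv), these terms are $\pm g_r$.

The matrix $F_r=(I-\kappa\cG_r')^{-1}\kappa$ is block diagonal. For a pair, the block of $I-\kappa\cG_r'$ has determinant $1-\hat\mu_r^2$, and the block of $F_r$ is
\[
\frac1{1-\hat\mu_r^2}\begin{pmatrix}\kappa_+&\kappa_+\kappa_-g_r\\-\kappa_+\kappa_-g_r&\kappa_-\end{pmatrix}.
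\]
By Lemma \ref{Lint}, its entries are $O(r^{d-1}/\tau_r)$, and their sum tends to $c/s$, uniformly on $D$.

\step2 \emph{Sums and differences.} Let $\Lambda$ be block diagonal, with the block $\left(\begin{smallmatrix}1&1\\r/2&-r/2\end{smallmatrix}\right)$ for each pair and $1$ for each other element. After this change of coordinates, list the second coordinates of the pairs last. Since $r^d/\tau_r\to0$,
\[
\Lambda F_r\Lambda^\top\longrightarrow\begin{pmatrix}k&0\\0&0\end{pmatrix}\qquad\text{uniformly on }\fM\times D.
\]
The entries of $(\Lambda^\top)^{-1}\cG_r''\Lambda^{-1}$ are averages and difference quotients, of order at most one in each position, of the functions $h$ or $g+h$. The term $g$ occurs only between positions that stay apart. By Lemmas \ref{Lpar} and \ref{Lg}(i), this matrix is bounded, and its upper left block tends to $\cG$, uniformly on $D$. Consequently
\[
\Lambda(I-F_r\cG_r'')\Lambda^{-1}=\begin{pmatrix}I-k\cG&O(1)\\0&I\end{pmatrix}+o(1).
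\]

\step3 \emph{Conclusion.} We have $I-\kappa\cG_r=(I-\kappa\cG_r')(I-F_r\cG_r'')$. So the new network is regular for small $r$. By \eqref{intlim}, each factor $1-\hat\mu_r^2$ has winding number one. The two networks therefore have the same index. The new response is $\cT_r=(I-F_r\cG_r'')^{-1}F_r$, and the upper left block of $\Lambda\cT_r\Lambda^\top$ tends uniformly to $(I-k\cG)^{-1}k$. The theorem now follows from Section \ref{S5} and the remarks after Definition \ref{Dreal}.
\end{proof}

\section{Coupling of integrators through an arbitrary matrix}\label{S7}

In the next lemma, elements may have any position in $\BR^d$, and $g_\infty(\alpha,\alpha')$ is given by \eqref{ginf} with $z=x-x'$.

\begin{lemma}\label{Lspan}
Let $\alpha_j=(je_2,e_1,e_2)$, $j=1,\dots,n$. As $\beta$ ranges over the elements with other positions, the matrices
\[
\Gamma(\beta)=\big(g_\infty(\alpha_j,\beta)\,g_\infty(\beta,\alpha_l)\big)_{j,l=1}^n
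\]
span $\BR^{n\times n}$.
\end{lemma}

\begin{proof}
Suppose that $\sum_{j,l}a_{jl}\Gamma_{jl}(\beta)=0$ for all $\beta$. Identify $x_1e_1+x_2e_2$ with the complex number $x_2+ix_1$, and take $\beta=(\zeta,ie^{i\vartheta},e^{i\vartheta})$. Put $X_j=\zeta-j$, $Y_j=\bar\zeta-j$ and $\sigma=1+d/2$. Up to non-zero constant factors,
\begin{align*}
g_\infty(\alpha_j,\beta)&=(\im\zeta)\,\big[X_jY_j-d\,\big(\re(X_je^{-i\vartheta})\big)^2\big]\,(X_jY_j)^{-\sigma},\\
g_\infty(\beta,\alpha_l)&=\im(X_le^{-i\vartheta})\,\big[d\,(X_l+Y_l)^2-4X_lY_l\big]\,(X_lY_l)^{-\sigma}.
\end{align*}
The coefficient of $e^{-3i\vartheta}$ in the assumed relation gives, for $\im\zeta\ne0$ and with principal branches,
\begin{equation}\label{XY}
\sum_{j,l}a_{jl}\,X_j^{2-\sigma}X_l^{1-\sigma}\,Y_j^{-\sigma}Y_l^{-\sigma}\,\big[d\,(X_l+Y_l)^2-4X_lY_l\big]=0.
\end{equation}
Replace $\bar\zeta$ by an independent variable $\zeta'$. The left side is holomorphic on $(\BC\setminus(-\infty,n])^2$ and vanishes on an open part of the totally real plane $\zeta'=\bar\zeta$. So it vanishes identically.

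Fix $m\in\{1,\dots,n\}$. Multiply \eqref{XY} by $Y_m^{2\sigma}$ and let $\zeta'\to m$ from the upper half-plane. This gives $a_{mm}=0$. Next multiply \eqref{XY} by $X_m^{\sigma-1}$ and let $\zeta\to m$ in the same way. Only the terms with $l=m$ survive, and we get
\[
\sum_{j\ne m}a_{jm}\,(m-j+i0)^{2-\sigma}\,(\zeta'-j)^{-\sigma}=0.
\]
The functions $(\zeta'-j)^{-\sigma}$ have distinct singular points. Hence all $a_{jm}$ vanish.
\end{proof}

Let $\alpha=(x_0,e,b)$ and $\alpha'$ be elements with distinct positions in $B$. Let $\kappa'\in\BR$ be such that $1-\kappa'h(\alpha',\alpha';s)$ has neither zeros nor poles in $\Pi$. The value $\kappa'=0$ is always allowed. Define
\begin{equation}\label{fh}
\fh(s)=h(\alpha,\alpha;s)+\frac{\kappa'\,(g+h)(\alpha,\alpha';s)\,(g+h)(\alpha',\alpha;s)}{1-\kappa'h(\alpha',\alpha';s)}.
\end{equation}
This is the transfer function at $\alpha$ after the loop at $\alpha'$ has been closed. Let $\one=(1,\dots,1)^\top\in\BR^n$.

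\begin{prop}\label{Pcomp}
Let $\fM\subset\BR^{n\times n}$, and let $c\in\BR^n$ have non-zero entries. Suppose that
\begin{equation}\label{Z}
Z_M(s)=sI-M-\fh(s)\,c\,\one^\top
\end{equation}
is invertible on $\fM\times D$. Then the pair $\big(N+\wind\det Z_M,\ Z_M^{-1}\big)$ is realizable.
\end{prop}

\begin{proof}
Take $x_0=0$, $e=e_1$ and $b=e_2$. By Lemma \ref{Lspan}, there are elements $\beta_1,\dots,\beta_{n^2}$ such that the $\Gamma(\beta_l)$ form a basis of $\BR^{n\times n}$. After a small displacement, their positions are distinct. Define real linear functions $t_l(M)$ by
\[
\sum_lt_l(M)\,\Gamma(\beta_l)=\diag(c)^{-1}M.
\]
Multiply the positions of all the $\alpha_j$ and $\beta_l$ by a small $\rho>0$. Form the network consisting of the $\alpha_j$ with gains $c_j/s$, the $\beta_l$ with gains $\rho^{2d-2}t_l(M)$, and $\alpha'$ with gain $\kappa'$.

We use Schur complements. If the elements are split into groups $1$ and $2$, and $I-k_2\cG_{22}$ is invertible, then
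\[
\det(I-k\cG)=\det(I-k_2\cG_{22})\det(I-k_1\cG^\sharp),\qquad\cG^\sharp=\cG_{11}+\cG_{12}(I-k_2\cG_{22})^{-1}k_2\cG_{21}.
\]
The block of the response that belongs to group $1$ is $(I-k_1\cG^\sharp)^{-1}k_1$.

First eliminate $\alpha'$. The factor $1-\kappa'h(\alpha',\alpha')$ has winding number zero. For the remaining elements, the effect is to replace $h$ by another function of pairs of elements near $x_0$. This function is smooth, obeys the same bounds on $D$, and equals $\fh$ at $(\alpha,\alpha)$.

Next eliminate the $\beta_l$. By Lemma \ref{Lg}(iii), all couplings are $O(\rho^{1-d})$, so $I-k_2\cG_{22}=I+O(\rho^{d-1})$. By Lemma \ref{Lg}(ii), the terms $g$ between the $\alpha_j$ vanish. Using Lemma \ref{Lg}(iii) again, we see that $\cG^\sharp$ is bounded on $\fM\times D$ uniformly in $\rho$, and that it converges uniformly on compact subsets to
\[
\fh\,\one\one^\top+\sum_lt_l(M)\,\Gamma(\beta_l)=\fh\,\one\one^\top+\diag(c)^{-1}M.
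\]
Since $k_1=\diag(c)/s$ tends to zero at infinity, $I-k_1\cG^\sharp\to Z_M(s)/s$ uniformly on all of $\fM\times D$. The limit has a bounded inverse there.

For small $\rho$ the network is thus regular, with index $N+n+\wind\det(Z_M/s)=N+\wind\det Z_M$. The block of its response that belongs to the $\alpha_j$ tends to $Z_M^{-1}\diag(c)$. We conclude by Theorem \ref{Tnet}.
\end{proof}

\section{Proof of Theorem \ref{Tmain}: removal of the given eigenvalues and insertion of $J$}\label{S8}

It is enough to prove the theorem for some larger $\gamma$. We may therefore assume that $\gamma>0$, that the spectrum of $J$ lies in the interior of $\Pi$, and that $\cA_{y_e}$ has no eigenvalue on the line $\partial\Pi$.

Let $\cY$ be the set of real solenoidal $y\in C^1(\overline\Omega)$ such that $y-y_e$ has compact support in $\omega$ and $\cA_y$ has no eigenvalue on $\partial\Pi$. Let $N(y)$ be the number of eigenvalues of $\cA_y$ in $\Pi$. For each $y$ under consideration we take $R_0$ so large that $\cA_y$ has no spectrum in $D$.

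\step1 \emph{We may assume that $y$ vanishes on a ball.} Let $y\in\cY$, and place the origin at a point of $\omega$. Near the origin $y=\dv\Xi$, where
\[
\Xi_{ij}(x)=\int_0^1t^{d-2}\big(y_i(tx)x_j-y_j(tx)x_i\big)dt
\]
is skew, of class $C^1$, and $O(|x|)$. Let $\zeta_\rho=\zeta(\cdot/\rho)$, where $\zeta$ is a cut-off function equal to one near the origin. The field
\[
y-\dv(\zeta_\rho\Xi)=(1-\zeta_\rho)y-\Xi\nabla\zeta_\rho
\]
is solenoidal, of class $C^1$, and zero near the origin. It is bounded uniformly in $\rho$, so it tends to $y$ in $L^4(\Omega)$. By Lemma \ref{Lpert}, for small $\rho$ it belongs to $\cY$ and has the same value of $N$. The setting of Section \ref{S3} is now available.

\step2 \emph{If $N(y)\ge1$, some function $\fh$ of the form \eqref{fh} has a pole in $\Pi$.} Let $\lambda\in\Pi$ be an eigenvalue of $\cA_y$.

We first show that an eigenfunction $\psi$ of $\cA_y^\top$ cannot satisfy $\nabla\psi+\nabla\psi^\top=0$ on a ball. If it did, it would agree there with a rigid field $\psi_0=a+\mathsf Sx$, with $\mathsf S$ skew. By \eqref{adj}, the field $\lambda\psi_0$ is a gradient on the ball. Hence $\lambda\mathsf S=0$, and $\lambda\psi_0$ is a gradient on all of $\Omega$. So $\psi-\psi_0$ solves \eqref{adj} with another pressure, and Theorem \ref{UCP} gives $\psi=\psi_0$ in $\Omega$. The boundary condition then forces $\psi=0$.

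The leading Laurent coefficient of $R(s)$ at $\lambda$ has the form $\sum_{j=1}^m\phi_j\langle\cdot,\psi_j\rangle$, with $m\ge1$. Here the $\phi_j$ are linearly independent eigenfunctions of $\cA_y$, and the $\psi_j$ are eigenfunctions of $\cA_y^\top$. All are smooth in $B_1$. Since $G$ is entire, the corresponding coefficient of $(g+h)(\alpha,\alpha';s)$ is
\begin{equation}\label{lead}
-\sum_j\big(e\cdot\phi_j(x)\big)\big(b'\cdot\nabla\psi_j(x')\,b'\big).
\end{equation}
Suppose that \eqref{lead} vanishes on an open set of pairs $(\alpha,\alpha')$. By Theorem \ref{UCP}, the $\phi_j$ are linearly independent on every open set. So $b'\cdot\nabla\psi_j(x')b'=0$ on an open set of $(x',b')$, and the symmetric gradient of $\psi_j$ vanishes on a ball. We have just excluded this. Therefore $(g+h)(\alpha,\alpha';\cdot)$ has a pole at $\lambda$ for a dense set of pairs.

The Laurent coefficient of order zero of $(g+h)(\alpha',\alpha;\cdot)$ at $\lambda$ is $g(\alpha',\alpha;\lambda)$ plus a bounded continuous function of the pair. It is unbounded, by Lemma \ref{Lg}(iii), so it is non-zero on a non-empty open set of pairs. We can thus choose a pair for which the product $(g+h)(\alpha,\alpha')\,(g+h)(\alpha',\alpha)$ has a pole at $\lambda$.

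If $h(\alpha,\alpha;\cdot)$ or $h(\alpha',\alpha';\cdot)$ has a pole in $\Pi$, we take $\kappa'=0$, after exchanging the two elements if necessary. Otherwise both functions are holomorphic and bounded on $\Pi$, and any small $\kappa'\ne0$ will do.

\step3 \emph{Design of a compensator.} The function $\fh$ satisfies $\fh(\bar s)=\overline{\fh(s)}$, tends to zero at infinity in $\Pi$, and has no pole in $D$. Let $Q_0$ be the monic real polynomial whose zeros are the poles of $\fh$ in $\cO$, with their orders. Its degree $m_0$ is at least one.

The map $z=(s+\gamma+1)^{-1}$ sends $\Pi\cup\{\infty\}$ onto the closed disc $|z-\frac12|\le\frac12$. The functions $f_1=z^{m_0}Q_0$ and $f_2=z\fh f_1$ belong to the disc algebra. They have no common zero, and $f_1=1$, $f_2=0$ at $z=0$. The maximal ideals of this algebra are given by the points of the closed disc, so there are $g_1,g_2$ in the algebra with $f_1g_1-f_2g_2=1$.

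Average each $g_j$ with $\overline{g_j(\bar z)}$, and then approximate it by a real polynomial in $z$. The function $f_1g_1-f_2g_2$ remains free of zeros on the closed disc. In particular $g_1(0)\ne0$, and we normalize so that $g_1(0)=1$. Let $n'$ exceed the degrees of $g_1$ and $g_2$. Then $Q=z^{-n'}g_1$ is a monic real polynomial in $s$ of degree $n'$, and $Q_1=z^{1-n'}g_2$ is a real polynomial of lower degree. Moreover,
\begin{equation}\label{bez}
Q_0\,(Q-\fh Q_1)\quad\text{is holomorphic and has no zeros in }\Pi.
\end{equation}
This property survives small changes of the coefficients of $Q_1$, since they change $g_2$ uniformly little.

Choose a real matrix $M$ with characteristic polynomial $Q$ for which $\one$ is a cyclic vector of $M^\top$. A suitable conjugate of the companion matrix has this property. The map $c\mapsto Q(s)\,\one^\top(s-M)^{-1}c$ is injective, so it maps $\BR^{n'}$ onto the real polynomials of degree less than $n'$. Let $c$ correspond to $Q_1$. After a small change of $Q_1$, all entries of $c$ are non-zero. For $Z_M$ as in \eqref{Z},
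\[
\det Z_M=Q\,\big(1-\fh\,\one^\top(s-M)^{-1}c\big)=Q-\fh Q_1.
\]
By \eqref{bez}, $Z_M$ is invertible on $D$, and $\wind\det Z_M=-m_0$.

\step4 \emph{Removal of all eigenvalues.} Apply Proposition \ref{Pcomp} with $\fM=\{M\}$. It gives $v\in\Ds(\omega)$, arbitrarily small in $H^{-1}$, with $y+v\in\cY$ and $N(y+v)=N(y)-m_0<N(y)$.

Start from $y_e$ and repeat this reduction at most $N(y_e)$ times. After one more use of Step 1, we obtain $y\in\cY$ that vanishes on a ball $B_1\Subset\omega$ and satisfies
\[
N(y)=0,\qquad\norm{y-y_e}_{H^{-1}(\Omega)}<\eta/2.
\]
Mollifying $y-y_e$ gives fields $y'$ with $y'-y_e\in\Ds(\omega)$ that are arbitrarily close to $y$ in $L^\infty$. If $n=0$, we take $v=y'-y_e$, and Lemma \ref{Lpert} ends the proof.

\step5 \emph{Exact insertion of $J$.} Let $n\ge1$. Let $\fM$ be the closed ball of radius $r_0>0$ about $J$ in $\BR^{n\times n}$. Take $r_0$ small and $R_0$ large, so that every $M\in\fM$ has its spectrum in $\cO$. Take any element $\alpha$, and $\kappa'=0$.

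Both $\fh$ and $(s-M)^{-1}$ are bounded on $D$. Let $c\in\BR^n$ be small with non-zero entries. Then $Z_M$ is invertible on $\fM\times D$, $\wind\det Z_M=n$, and $Z_M^{-1}$ is as close as we wish to $(s-M)^{-1}$. By Proposition \ref{Pcomp}, the pair $(n,Z_M^{-1})$ is realizable. Choose $v_M,\sB_M,\sC_M$ as in Definition \ref{Dreal}, with a small tolerance.

The $v_M$ form a compact subset of $L^\infty$. By Lemma \ref{Lpert}, properties (b) and (c), with twice the tolerance, still hold for $\cA^M=\cA_{y'+v_M}$ if the mollified field $y'$ is close enough to $y$. Let $P_M$ be the Riesz projection of $\cA^M$ for $\cO$. It is real and has rank $n$. The matrices
\[
F_j(M)=\sC_M(\cA^M)^jP_M\sB_M=\frac1{2\pi i}\oint_{\partial\cO}s^j\,\sC_M(s-\cA^M)^{-1}\sB_M\,ds,\qquad j=0,1,
\]
are real and continuous in $M$. By our choices, $F_0(M)$ is uniformly close to $I$, and $F_1(M)$ to $M$. We may thus assume that $F_0(M)$ is invertible and that
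\[
\big|F_0(M)^{-1}F_1(M)-M\big|\le r_0\qquad\text{for all }M\in\fM.
\]

Since $F_0(M)$ is invertible and $P_M$ has rank $n$, the map $P_M\sB_M$ is an isomorphism of $\BC^n$ onto the range of $P_M$. In the basis that it defines, the restriction of $\cA^M$ to this range has the matrix $F_0(M)^{-1}F_1(M)$. As $\cA^M$ has no spectrum in $D$, this restriction is $\cA^\gamma_{y'+v_M}$.

The continuous map $M\mapsto J+M-F_0(M)^{-1}F_1(M)$ sends $\fM$ into itself. By Brouwer's theorem it has a fixed point $M_*$, and there $F_0(M_*)^{-1}F_1(M_*)=J$. The field $v=y'-y_e+v_{M_*}$ belongs to $\Ds(\omega)$, and its norm in $H^{-1}(\Omega)$ is less than $\eta$. Theorem \ref{Tmain} is proved.\qed

\section{Proof of Theorem \ref{Tnl}: local exponential decay under the open-loop control}\label{S9}

By \eqref{uv} and \eqref{ol}, the pair $(y_e+\theta v,\pi_e)$ solves \eqref{NS} with initial value $y_e$. Put
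\[
\cA_*=\cA_{y_e+v},\qquad L_vz=P\big[(v\cdot\nabla)z+(z\cdot\nabla)v\big],\qquad z=e^{\gamma t}(y-y_e-\theta v).
\]
Then \eqref{NS} is equivalent to
\begin{equation}\label{zeq}
z_t-(\cA_*+\gamma)z-(1-\theta)L_vz+e^{-\gamma t}P[(z\cdot\nabla)z]=0,\qquad z(0)=y_0-y_e.
\end{equation}

\step1 \emph{The linear part.} The operator $\cA_*+\gamma$ has maximal $L^p$-regularity on finite intervals \cite[Theorem 1.6]{LPT}. Its analytic semigroup is exponentially stable, by Theorem \ref{Tmain}. These two facts imply maximal regularity on $(0,\infty)$; see \cite{Do} or the proof of \cite[Theorem 7.1]{LPT}. That is, $z\mapsto(z_t-(\cA_*+\gamma)z,\,z(0))$ is an isomorphism
\[
X\longrightarrow L^p(0,\infty;L^q_\sigma(\Omega))\times\Bt.
\]
The term $(1-\theta)L_vz$ is of first order and vanishes for $t\ge t_0$. By the Aubin-Lions lemma, it is a compact perturbation of this map. The perturbed map is injective, by the $L^2$ energy estimate and Gronwall's lemma. Hence it is an isomorphism too.

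\step2 \emph{The nonlinear part.} We have $X\subset C_b([0,\infty);\Bt)$ \cite[(1.30)]{LPT}, and $W^{1,q}(\Omega)\subset L^\infty(\Omega)$ since $q>d$. As in \cite[Section 8]{LPT},
\[
\norm{(z\cdot\nabla)z'}_{L^p(0,\infty;L^q)}\le\norm z_{L^\infty(0,\infty;L^q)}\norm{\nabla z'}_{L^p(0,\infty;L^\infty)}\le C\norm z_X\norm{z'}_X.
\]
For small $y_0-y_e$, the inverse function theorem now gives a solution of \eqref{zeq} with $\norm z_X\le C\norm{y_0-y_e}_{\Bt}$. This proves \eqref{decay}. Solutions in the stated class satisfy $\nabla y\in L^1_{\rm loc}([0,\infty);L^\infty(\Omega))$, so uniqueness follows from the energy estimate for the difference of two of them.\qed

\appendix

\section{Proof of Lemma \ref{Lpar}: the resolvent in a ball where the base flow vanishes}\label{App}

\step1 \emph{A solenoidal parametrix.} Let $\zeta\in C_c^\infty(B_1)$ equal one near $\overline B$. For a vector field $F\in C_c^\infty(B)$, define on $\BR^d$
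\[
\Xi_{ij}(t)=e^{t\Delta}\Delta^{-1}(\partial_jF_i-\partial_iF_j),\qquad U_F(t)=\dv(\zeta\Xi(t)),\qquad w_F=\int_0^1e^{-st}U_F(t)\,dt.
\]
The matrix $\Xi$ is skew, and $\dv\Xi(t)=\cK(t,\cdot)*F$. So $w_F$ is solenoidal, is supported in $B_1$, and equals $G(s)F$ on $B$. Integration by parts in $t$ gives
\[
(s-\Delta)w_F=U_F(0)-e^{-s}U_F(1)+\int_0^1e^{-st}(\partial_t-\Delta)U_F\,dt,
\]
where
\begin{align*}
U_F(0)&=F-\nabla(\zeta\Delta^{-1}\dv F)+(\Delta^{-1}\dv F)\nabla\zeta+\Xi(0)\nabla\zeta,\\
(\partial_t-\Delta)U_F&=-\dv\big(2(\nabla\zeta\cdot\nabla)\Xi+(\Delta\zeta)\Xi\big).
\end{align*}
The kernel of $e^{t\Delta}\nabla\Delta^{-1}$ is smooth on $\{t\ge0\}$ away from $(0,0)$, and $\nabla\zeta$ vanishes near $\overline B$. Gradients vanish in $V'$, and $y=0$ on $B_1$. Therefore, in $V'$,
\begin{equation}\label{A1}
(s-\cA_y)w_F=(s-\cA_y^\top)w_F=F+S(s)F.
\end{equation}
Here $S(s)F\in C_c^\infty(B_1)$, and $S$ is entire as an operator from the $H^{-m}(\BR^d)$-norm to the $H^m(\BR^d)$-norm, for every $m$. Its norm is bounded uniformly in $s\in\Pi$.

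\step2 \emph{A bound for $w_F$.} For $s\in\Pi$ we have $\big|\int_0^1e^{-(s+|\xi|^2)t}dt\big|\le C(1+|s|)^{-1}$, uniformly in $\xi$. The Fourier transform of $\Xi(0)$ is bounded by $C|\hat F(\xi)|/|\xi|$. On $|\xi|\le1$, the function $1/|\xi|$ is integrable, and $|\hat F|\le C_m\norm F_{H^{-m}}$ because $F$ is supported in $B$. Treating $|\xi|\le1$ and $|\xi|>1$ separately, we get
\begin{equation}\label{A2}
\norm{w_F}_{H^{-m}}\le C_m(1+|s|)^{-1}\norm F_{H^{-m}},\qquad s\in\Pi.
\end{equation}

\step3 \emph{Conclusion.} Let $F,\varphi\in C_c^\infty(B)$. By \eqref{A1}, $RF=w_F-RSF$ and $R^\top\varphi=w_\varphi-R^\top S\varphi$. Hence
\[
\langle(R(s)-G(s))F,\varphi\rangle=-\langle S(s)F,w_\varphi\rangle+\langle R(s)S(s)F,S(s)\varphi\rangle.
\]
The right side is meromorphic in $s$ as a bilinear form in the $H^{-m}$-norms, with poles only at eigenvalues of $\cA_y$. By Lemma \ref{Lpert}, $\norm{R(s)}_{\mathcal L(H)}\le C(1+|s|)^{-1}$ on $D$. Together with \eqref{A2}, this bounds the form on $D$ by
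\[
C_m(1+|s|)^{-1}\norm F_{H^{-m}}\norm\varphi_{H^{-m}}.
\]
Since $m$ is arbitrary, we may evaluate the form on Dirac masses at points of $B$ and on their derivatives. This gives the kernel $\cH$ and its estimates.\qed

\end{document}
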